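# Generalized Bayesian Additive Regression Trees under Complete Separation: The Step Heights Decide the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Bayesian Additive Regression Trees (G-BART) leave the link function and the distribution of the step heights to the user. Existing theory assumes a nearly bounded regression function and gives the same rate for Gaussian and Laplace step heights. We ask what happens when two classes are completely separated, so that the regression function is infinite. With $q\ge3$ covariates, a boundary of smoothness $s$, step-height tails $e^{-|\beta|^\gamma}$ with $1\le\gamma\le2$, and polylogarithmically many trees, the worst-case posterior rate in squared Hellinger distance is
$$n^{-1/(1+\theta)},\qquad \theta=\max\{(q-1)/s,\ \gamma\},$$
up to logarithmic factors. At every sufficiently smooth oblique boundary, in every such dimension, the rate is exactly $n^{-1/3}$ for Gaussian step heights and exactly $n^{-1/2}$ for Laplace step heights. A large fixed number of trees comes arbitrarily close to these exponents. The main tool is a lower bound on the Euclidean norm of the step heights of any accurate forest. We also show that a single corner in the boundary brings back the curse of dimensionality.

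## 1 Introduction

BART (Chipman et al., 2010) models a binary response by passing a sum of regression trees through a link function. The G-BART framework of Saha (2023) admits other links and a broad family of step-height distributions, including the Gaussian and the Laplace. Its concentration rates are the same throughout this family, and are derived for true functions with $\|f_0\|_\infty\lesssim\sqrt{\log n}$.

For generalized linear models, the tails of the prior matter most in a situation that this condition excludes. Under *complete separation* (Albert and Anderson, 1984; Gelman et al., 2008) the label is determined by the covariates, and only the prior keeps the coefficients finite. How fast does G-BART learn separated classes, and does the answer depend on the step heights?

The theory of Bayesian forests does not appear to cover this question. Concentration rates are known for Hölder and piecewise anisotropic functions (Ročková and Saha, 2019; Ročková and van der Pas, 2020; Jeong and Ročková, 2023), soft trees (Linero and Yang, 2018) and Poisson trees (Ji and Peng, 2026). McCartan and Huang (2026) obtain regression rates under mixed smoothness from the limit of infinitely many trees. Heo and Jeong (2026) prove a lower bound for axis-parallel BART in regression by controlling the number of leaves. For decision boundaries, the guarantees for dyadic trees stop improving at smoothness one, where the rate is $n^{-1/q}$ (Scott and Nowak, 2006). Faster rates have been obtained by adding oblique cuts to the leaves (Binev et al., 2014), or by placing a prior on the boundary itself (Li and Ghosal, 2017).

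Firstly, we determine the rate. Unmodified probit BART is adaptively near-minimax for boundaries of smoothness up to $(q-1)/2$ and no further. Laplace step heights double this range to $q-1$, and heavier tails do not extend it. Laplace priors are known to outperform Gaussian priors for spatially inhomogeneous Besov functions (Agapiou and Wang, 2024; see Giordano, 2025, for classification). The mechanism here is different: both priors adapt spatially through their trees, and the gap already occurs for a half-space.

Secondly, we prove the inequality behind the gap. Informally, a linear predictor that switches classes across a layer of width $\varepsilon$ has coefficients of size $1/\varepsilon$, and the rate balances their prior cost $\varepsilon^{-\gamma}$ against the likelihood cost $n\varepsilon$. A forest, however, can be steep without being large. It can level off away from the boundary, let its trees cancel, or be badly wrong on a small set. Theorem 4.2 shows that its step heights must nevertheless have Euclidean norm at least about $1/\varepsilon$. Counting leaves cannot detect this obstruction.

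Finally, we show where the dimension-free rates end. They require enough trees (Table 1), and they fail for an intersection of two half-spaces and under constant label noise.

**Table 1.** Exact rates, up to logarithms, for the half-space $\{x_1+\dots+x_q>q/2\}$.

| Step heights | Number of trees | Rate |
|---|---|---|
| Any in Section 2.2 | $T=1$ | $n^{-1/q}$ |
| Gaussian | $T\ge(\log n)^q$, or any $T$ if $q=3$ | $n^{-1/3}$ |
| Laplace | $T\ge(\log n)^q$ | $n^{-1/2}$ |
| Cauchy | $T\ge2$ | $n^{-1/(1+\lceil q/T\rceil)}$ |

Section 2 specifies the prior and Section 3 the loss. Section 4 states the main results, Section 5 their implications, and Section 6 what remains open. Proofs are in the supplementary material.

### 1.1 Notations

The dimension $q\ge3$ is fixed. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $a_n\preceq b_n$ if $a_n\le Cb_n(\log n)^C$. For a multi-index $l$, put $|l|=\sum_j l_j$. If $s=k+\nu$ with $k\in\mathbb N_0$ and $0<\nu\le1$, the $s$-Hölder norm is the largest of the sup norms of the derivatives of order at most $k$ and the $\nu$-Hölder constants of those of order $k$.

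## 2 The Generalized BART Prior

The model is $P(Y=1\mid X=x)=\Psi(f(x))$ on $[0,1]^q$, where
$$f(x)=\sum_{t=1}^T\sum_{\Omega\in\mathcal T_t}\beta_{t,\Omega}\,\mathbb 1_\Omega(x)$$
and each $\mathcal T_t$ is an axis-parallel tree partition. We call this representation a *forest*, and write $L(f)$ for its total number of leaves and $\beta$ for its vector of step heights. The trees are independent under the prior. Their number $T$ is fixed or grows with $n$, always with $T\preceq1$.

### 2.1 Prior on partitions

We use the branching process of Chipman et al. (1998). A node of depth $d$ holding at least two observations splits with probability $p(d)$, and other nodes do not split. The variable is chosen uniformly, and the cut is uniform among its observed values in the node. We assume that, for some $a>0$,
$$a^{d+1}\le p(d)\le1-a,\qquad p(d)\to0 .$$
This covers the original polynomially decaying probabilities and geometrically decaying ones.

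### 2.2 Prior on step heights

The step heights are $\sigma_n\xi$, with independent variables $\xi$ of a fixed density $\pi$. We require $\sigma_n\le1$ and $1/\sigma_n\preceq1$, which permits the usual choice $\sigma_n=T^{-1/2}$.

The prior has **type $\gamma\in[1,2]$** if $\pi(b)\ge ce^{-C|b|^\gamma}$ for all $b$ and, when $\gamma>1$, also $Ee^{c|\xi|^\gamma}<\infty$. It is **heavy-tailed** if $\pi(b)\ge c(1+|b|)^{-C}$. The Gaussian has type 2. The Laplace and all heavy-tailed priors, such as the Cauchy, have type 1. Throughout, the prior has some type $\gamma$.

## 3 Posterior Concentration

The covariates $X_1,\dots,X_n$ are i.i.d., and $Y_i=\mathbb 1_G(X_i)$ for an unknown set $G$. The probability that $f$ assigns to the wrong label is $e_f=1-\Psi(f)$ on $G$ and $e_f=\Psi(f)$ off $G$. Our loss is
$$R(f)=E\,e_f(X).$$
The squared Hellinger distance at $x$ is $2-2\sqrt{1-e_f(x)}$, so its mean lies between $R(f)$ and $2R(f)$. The classifier $\mathbb 1\{\Psi(f)>1/2\}$ has error at most $2R(f)$.

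The rate is **at most** $r_n$ if $\Pi(R>r_n\log^\kappa n\mid\text{data})\to0$ in probability for some $\kappa$. It is **at least** $r_n$ if $\Pi(R<r_n\log^{-\kappa}n\mid\text{data})\to0$ in probability for some $\kappa$. It is **exactly** $r_n$ if both hold.

## 4 Main Results

Two assumptions are in force throughout.

**Assumption 1:** The link $\Psi:\mathbb R\to(0,1)$ is continuously differentiable and strictly increasing, and $\Psi(-t)+1-\Psi(t)\le C/t$ for $t\ge1$.

**Assumption 2:** The density of $X$ on $[0,1]^q$ is bounded above and away from zero.

### 4.1 Results on Smooth Boundaries

Fix $s>0$, $B\ge2$ and a subdivision of $[0,1]^q$ into congruent dyadic cubes. The class $\mathcal G_s$ consists of the sets $G=\{u>0\}$ such that, on each cube,
$$u(x)=\pm\big(x_j-\varphi(x_{-j})\big)$$
with $\varphi$ of $s$-Hölder norm at most $B$. The sign, the index $j$ and the function $\varphi$ may vary between cubes. Taking $\varphi\equiv2$ gives full and empty cubes. For $s>1$, any domain with a compact $C^s$ boundary belongs to such a class.

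An interior point $z$ of $[0,1]^q$ is an **oblique point** of $G$ if $G=\{g>0\}$ near $z$, where $g$ is $C^1$, $g(z)=0$, and $\nabla g(z)$ has at least three nonzero coordinates.

**Theorem 4.1.** *Let $T\ge(\log n)^q$ and $\theta=\max\{(q-1)/s,\gamma\}$.*

1. *The rate is at most $n^{-1/(1+\theta)}$, uniformly over $\mathcal G_s$.*
2. *If $s\ge(q-1)/\gamma$, the rate is exactly $n^{-1/(1+\gamma)}$ at every $G\in\mathcal G_s$ that has an oblique point.*
3. *For every $s$ there are $G_n\in\mathcal G_s$ along which the rate is at least $n^{-s/(s+q-1)}$.*

Part 3 is the classical minimax bound (Korostelev and Tsybakov, 1993), and holds for any procedure. Thus $n^{-1/(1+\theta)}$ is the worst-case rate, and it is near-minimax if and only if $s\le(q-1)/\gamma$. Part 2 applies to each individual truth. It rests on the following deterministic inequality.

**Theorem 4.2.** *Suppose that $G$ has an oblique point. There are $c,\varepsilon_0>0$ such that, for every $T\ge1$ and $\varepsilon\le\varepsilon_0$, every forest of $T$ trees with $R(f)\le\varepsilon$ satisfies*
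$$\|\beta\|_2\ge\frac{c}{\sqrt T\,\varepsilon\log^2(1/\varepsilon)},\qquad L(f)\ge\frac{c}{\varepsilon\log(1/\varepsilon)} .$$

### 4.2 Results on a Fixed Number of Trees

Call $G$ *additive* if $G=\{u>0\}$, where $u(x)=\sum_ju_j(x_j)$ is Lipschitz and $P(|u(X)|\le t)\le Ct$ for all $t>0$. Half-spaces and balls are examples. Call $G$ *box-counting* if $\partial G$ meets at most $C2^{l(q-1)}$ closed dyadic cubes of side $2^{-l}$, for every $l$.

**Theorem 4.3.** *Let $T$ be fixed or growing, and define $\vartheta$ by any one of the following cases:*

- *(a) $G\in\mathcal G_s$ and $\vartheta=\theta\,(1+q/\lfloor T^{1/q}\rfloor)$;*
- *(b) $G$ is additive, $T\ge q$ and $\vartheta=\gamma\,(1+1/\lfloor T/q\rfloor)$;*
- *(c) $G$ is box-counting and $\vartheta=q-1$.*

*The rate is at most $n^{-1/(1+\vartheta)}$, uniformly over $\mathcal G_s$ in case (a). If $G$ has an oblique point, the rate is at least $n^{-\vartheta/(\gamma(1+\vartheta))}$.*

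By case (a), the exponents of Theorem 4.1 hold within $O(T^{-1/q})$ for fixed $T$. For the half-space $H=\{\sum_jx_j>q/2\}$ and heavy tails, we can find the exponent for every $T$.

**Theorem 4.4.** *Let $G=H$ and $k=\min\{\lceil q/T\rceil,q-1\}$. If the prior is heavy-tailed, or if $T=1$, the rate is exactly $n^{-1/(1+k)}$.*

### 4.3 Results on Corners

With $m=\lfloor q/2\rfloor$, let
$$G_\wedge=\Big\{x:\ \sum_{j\le m}x_j>m/2,\ \sum_{m<j\le2m}x_j>m/2\Big\}.$$

**Theorem 4.5.** *There are absolute constants $q_0,C_0$ such that, for $q\ge q_0$, the rate at $G_\wedge$ is at most $n^{-1/q}$ and at least $n^{-C_0/q}$.*

This holds for every link, prior and number of trees allowed above. With enough trees, each of the two half-spaces alone is learned with a dimension-free exponent.

## 5 Implications

**Gaussian versus Laplace Step Heights:** Let $G$ be additive with an oblique point, and let $\tau=\lfloor T/q\rfloor\ge1$. By Theorem 4.3(b), the Laplace rate is at most $n^{-\tau/(2\tau+1)}$ and the Gaussian rate is at least $n^{-(\tau+1)/(3\tau+2)}$. Laplace step heights are therefore polynomially faster for every fixed $T\ge2q$. For $q=3$, case (c) shows that the Gaussian rate is exactly $n^{-1/3}$ for every $T$, so a Gaussian forest has the same exponent as one tree. Fifty Laplace trees achieve $n^{-16/33}$.

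**Dirichlet Step Heights:** Beta distributed leaf probabilities, as in Denison et al. (1998), correspond to the logit link with $\pi(b)\propto e^{\alpha_1b}(1+e^b)^{-\alpha_1-\alpha_2}$. This density has type 1. Under the partition prior of Section 2.1, a single such tree has rate exactly $n^{-1/q}$ on $H$.

**Choice of Link:** The logit, probit, cauchit and complementary log-log links all satisfy Assumption 1. Their tails range from polynomial to doubly exponential, yet the exponents above are the same for all four.

**Posterior Averaging:** The loss $R$ is affine in $\Psi\circ f$, so the loss of the posterior predictive distribution is the posterior mean of $R$. The exceptional posterior mass in our upper bounds is exponentially small (Lemma A.1). The same rates therefore hold for the predictive distribution, and averaging does not remove the Gaussian barrier.

**Noisy Labels:** In cases (a) and (b) of Theorem 4.3, both bounds on $R$ remain valid if the labels in the layer $|u|\le n^{-1/(1+\vartheta)}$ are arbitrary. Noise throughout the cube has a different effect.

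**Proposition 5.1.** *If the labels of $H$ are flipped independently with a fixed probability $\alpha\in(0,1/2)$, the rate in mean squared Hellinger distance is at least $n^{-1/q}$.*

Under separation the link turns a steep smooth function into a jump. Under constant noise the trees must build the jump themselves.

## 6 Discussion

Under complete separation, the tails of the step heights set the fastest rate that G-BART attains on smooth oblique boundaries. This gives a concrete reason to implement non-Gaussian step heights.

Our results concern the exact posterior, and the powers of $\log n$ depend on $q$. For fixed $T>1$, we only bracket the Gaussian and Laplace exponents, except for Gaussian step heights with $q=3$. The Gaussian lower bound concerns predicted probabilities. We have not determined the error of the thresholded classifier, which may be smaller.

## References

Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* 30.

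Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71.

Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Appl. Math.* 47.

Binev, P., Cohen, A., Dahmen, W. and DeVore, R. (2014). Classification algorithms using adaptive partitioning. *Ann. Statist.* 42.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.

Chipman, H., George, E. and McCulloch, R. (1998). Bayesian CART model search. *J. Amer. Statist. Assoc.* 93.

Chipman, H., George, E. and McCulloch, R. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* 4.

Denison, D., Mallick, B. and Smith, A. (1998). A Bayesian CART algorithm. *Biometrika* 85.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

Gelman, A., Jakulin, A., Pittau, M. G. and Su, Y.-S. (2008). A weakly informative default prior distribution for logistic and other regression models. *Ann. Appl. Stat.* 2.

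Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Giordano, M. (2025). Bayesian inference with Besov-Laplace priors for spatially inhomogeneous binary classification surfaces. arXiv:2509.07439.

Heo, J. and Jeong, S. (2026). RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.

Jeong, S. and Ročková, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. *J. Mach. Learn. Res.* 24.

Ji, L. and Peng, X. (2026). Posterior concentration for Poisson BCART models. arXiv:2612.14787.

Korostelev, A. and Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Li, M. and Ghosal, S. (2017). Bayesian detection of image boundaries. *Ann. Statist.* 45.

Linero, A. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. *J. R. Stat. Soc. B* 80.

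McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844.

Ročková, V. and Saha, E. (2019). On theory for BART. *AISTATS*.

Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48.

Saha, E. (2023). Generalized Bayesian additive regression trees: Theory and software. arXiv:2304.12505.

Scott, C. and Nowak, R. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory* 52.

Sherstov, A. (2013). Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica* 33.

---

# SUPPLEMENTARY MATERIALS

## A Preliminary Results with Proof

For a forest $f^*$ put $\ell^*(x)=\sup_{|v|\le1}\{-\log(1-e_{f^*+v}(x))\}$. By Assumption 1, for each fixed $C_1$ and all $w\ge0$,
$$(2\mathbb 1_G(x)-1)f^*(x)\ge w-C_1\quad\Longrightarrow\quad \ell^*(x)\le \frac{C}{1+w}.\tag{1}$$

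The first lemma is a prior mass argument in the manner of Ghosal et al. (2000). Its use for lower bounds follows Castillo (2008).

**Lemma A.1.** *Let $n^c\le W\le n$. Suppose that a forest $f^*$, with arbitrary cuts and at most $T$ trees of depth $O(\log n)$, satisfies*
$$L(f^*)+\|\beta^*\|_\gamma^\gamma+nE\ell^*(X)\preceq W.$$
*For a heavy-tailed prior, the middle term may be omitted if $\|\beta^*\|_\infty\le Cn$. With probability tending to one, the posterior gives mass at least $1-2e^{-W}$ to forests satisfying*
$$R(f)\preceq W/n,\qquad L(f)\preceq W,\qquad\text{and, if }\gamma>1,\quad \|\beta\|_\gamma^\gamma\preceq W.$$

*Proof.* **Prior mass.** Pad $f^*$ to $T$ trees with single leaves of height zero. In each tree, delete every split that has no observations on one side, keeping the other branch. Move every remaining cut to the largest observed value on its left within the node. This preserves the values at the observations and does not increase depths.

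Each split now has prior probability at least $a^{O(\log n)}/(qn)\ge n^{-C}$, and each leaf stops with probability at least $a$. A step height falls within $1/(nT)$ of a target $b$ with probability at least
$$c(nT)^{-1}\exp\{-C\sigma_n^{-2}(1+|b|^\gamma)\}.$$
For a heavy-tailed prior and $|b|\le Cn$, this probability is at least $n^{-C}$. Hence
$$\Pi\big(\max_i|f(X_i)-f^*(X_i)|\le1/n\big)\ge e^{-W\log^Cn}.\tag{2}$$

On this event the likelihood is at least $\exp\{-\sum_i\ell^*(X_i)\}$. By Markov's inequality, with probability tending to one the marginal likelihood is at least $e^{-A}$, where $A=W\log^{C'}n\ge W+T$.

**Prior tails.** Choose $d_0$ with $p(d)\le1/4$ for $d\ge d_0$. The number of leaves of one tree is stochastically dominated by that of $2^{d_0}$ independent binary branching processes with splitting probability $1/4$. There are at most $4^{k-1}$ binary trees with $k$ leaves, so each process has $k$ leaves with probability at most $(3/4)^k$.

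Let $Q=L(f)$ if $\gamma=1$, and $Q=L(f)+\|\beta\|_\gamma^\gamma$ otherwise. In the latter case $\sigma_n\le1$ and $Ee^{\lambda|\xi|^\gamma}\to1$ as $\lambda\downarrow0$. For a small fixed $\lambda>0$ we therefore have, whatever the covariates,
$$\Pi(Q>y)\le C^Te^{-\lambda y}.\tag{3}$$

Put $R_n(f)=n^{-1}\sum_ie_f(X_i)$. The likelihood is at most $e^{-nR_n(f)}\le1$. For large $C$, each of the events $\{Q>CA\}$ and $\{R_n>2A/n\}$ thus has posterior mass at most $e^{-A}$.

**From $R_n$ to $R$.** Let $\mathcal S$ consist of the sets $\{e_f>y\}$ with $0<y<1$ and $L(f)\le K:=\lceil CA\rceil$. Each has the form $(G\cap\{f<y_1\})\cup(G^c\cap\{f>y_2\})$.

On $m$ points, $K$ boxes have at most $(m+1)^{2qK}$ membership patterns. Given the pattern, membership of each point in the set is a linear inequality in $(\beta,y_1,y_2)$, which gives at most $(m+1)^{K+2}$ subsets. The growth function $\Gamma$ of $\mathcal S$ therefore satisfies $\log\Gamma(2n)\le CK\log n$.

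The relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that, with probability at least $1-\delta$, all $S\in\mathcal S$ satisfy
$$P(S)-P_n(S)\le2\sqrt{P(S)\log(4\Gamma(2n)/\delta)/n},$$
where $P_n$ is the empirical measure. With $\delta=1/n$ this gives $P(S)\le2P_n(S)+CK\log n/n$. Integrating over $y$ yields $R(f)\le2R_n(f)+CK\log n/n\preceq W/n$. ∎

The next lemma is a standard hyperbolic cross expansion (see Dũng et al., 2018). The *grid of level $l\in\mathbb N_0^q$* divides coordinate $i$ into $2^{l_i}$ equal intervals.

**Lemma A.2.** *Let $u=\pm(x_j-\varphi(x_{-j}))$ on $[0,1)^q$, with $\varphi$ of bounded $s$-Hölder norm, and let $\theta\ge\max\{(q-1)/s,1\}$. Then $u=\sum_lu_l$, where $u_l$ is constant on the cells of the grid of level $l$ and $\|u_l\|_\infty\le C2^{-|l|/\theta}$.*

*Proof.* Put $d=q-1$ and write $d/\theta=k+\nu$ with $k\in\mathbb N_0$ and $0<\nu\le1$. Then $k+\nu\le\min\{s,d\}$. Let $E^i_m$ be the operator that rounds the $i$th argument down to a multiple of $2^{-m}$, and let $E^i_{-1}=0$. Define $\varphi_l=\prod_i(E^i_{l_i}-E^i_{l_i-1})\varphi$.

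Each factor has norm at most 2, and for $l_i\ge1$ it is a difference with step at most $2^{-l_i}$. Order the indices so that $l_1\ge\dots\ge l_d$. Write the differences in the first $k$ coordinates as integrals of derivatives, and use the Hölder condition in the next one. Coordinates with $l_i=0$ need no estimate. We obtain
$$\|\varphi_l\|_\infty\le C2^{-(l_1+\dots+l_k+\nu l_{k+1})}\le C2^{-(k+\nu)|l|/d}=C2^{-|l|/\theta}.$$
The series converges absolutely and telescopes to $\varphi$. The same expansion of $x_j$, or of any Lipschitz function of $x_j$, has terms bounded by $C2^{-l_j}$. ∎

**Lemma A.3.** *The following hold for all small $\varepsilon$.*

1. *If $G=H$ and $R(f)\le\varepsilon$, then $L(f)\ge c\,\varepsilon^{-\min\{\lceil q/T\rceil,\,q-1\}}$.*
2. *Let $f_0=b_0+b_1\mathbb 1_H$ with $b_1>0$. If $\{|f-f_0|\ge2^{-q}b_1\}$ has volume at most $\varepsilon$, then $L(f)\ge c\,\varepsilon^{-(q-1)}$.*
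3. *There is an absolute $c_0>0$ such that, for large $q$, if $G=G_\wedge$ and $R(f)\le\varepsilon$, then $L(f)\ge c\,\varepsilon^{-c_0q}$.*

*Proof.* We test $f$ on the vertices $x(z)=p+\eta(w_1z_1,\dots,w_qz_q)$, $z\in\{0,1\}^q$, of a random box. Call a leaf $\Omega$ *$k$-active* if $z\mapsto\mathbb 1_\Omega(x(z))$ depends on at least $k$ coordinates. This requires, for $k$ indices $j$, that $p_j$ lie within $\eta|w_j|$ of an endpoint of the $j$th side of $\Omega$.

For parts 1 and 2, take all $w_j=1$. Draw $p_1,\dots,p_{q-1}$ independently and uniformly within $1/(4q)$ of $1/2$. Define $p_q$ by $\sum_j(p_j-\frac12)=-\eta U$, with $U$ independent and uniform on $(0,1)$. Then $x(0)$ is the only vertex outside $H$. Every vertex has density at most $C/\eta$, and any $q-1$ coordinates of $p$ have bounded joint density. A given leaf is therefore $k$-active with probability at most $C\eta^{\min\{k,q-1\}}$.

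Let the exceptional set be $\{e_f\ge1/2\}$ in part 1, and the stated set in part 2. Its volume is $O(\varepsilon)$. If $\eta$ is a large multiple of $\varepsilon$, all vertices avoid it with probability at least $1/2$. Suppose that they do.

In part 1, $f(x(0))$ then differs from the value at each of the $q$ adjacent vertices. Some tree separates $x(0)$ from at least $\lceil q/T\rceil$ of them, so its leaf containing $x(0)$ is $\lceil q/T\rceil$-active. In part 2, the alternating sum $\sum_z(-1)^{|z|}f_0(x(z))$ has modulus $b_1$. The alternating sum of $f$ is then nonzero, so some leaf is $q$-active. A union bound over leaves proves both parts.

For part 3 we use the theorem of Sherstov (2013). There is an absolute $c_1>0$ such that, for all large $m$, there are affine functions $F,F'$ with no zeros on $\{0,1\}^m$ and the following property. Every polynomial that is positive on $\{(z,z'):F(z)>0,\ F'(z')>0\}$ and negative on the rest of $\{0,1\}^{2m}$ has degree at least $k=\lceil c_1m\rceil$.

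Rescale so that $|F|,|F'|\ge2$ on $\{0,1\}^m$. Let $w_1,\dots,w_{2m}$ be their linear coefficients, and put $w_q=0$ if $q$ is odd. Draw $p_j$ as before for $j\notin\{m,2m\}$. Define the two remaining coordinates by
$$\sum_{j\le m}(p_j-\tfrac12)=\eta(F(0)+U),\qquad\sum_{m<j\le2m}(p_j-\tfrac12)=\eta(F'(0)+U'),$$
with $U,U'$ independent and uniform on $(0,1)$. A vertex lies in $G_\wedge$ exactly when $F$ and $F'$ are positive at the corresponding blocks of $z$.

Every vertex has density at most $C/\eta^2$. If $\eta$ is a large multiple of $\sqrt\varepsilon$, then with probability at least $1/2$ we have $e_f<1/2$ at all vertices. On that event the multilinear polynomial $z\mapsto f(x(z))-\Psi^{-1}(1/2)$ has degree at least $k$, so some leaf is $k$-active.

Any $k$ coordinates of $p$ have bounded joint density after at most one is discarded from each block. Thus $1/2\le CL(f)\eta^{k-2}$. For large $q$ we have $(k-2)/2\ge c_0q$. ∎

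## B Proof of Main Results

### B.1 Proof of Theorem 4.2

An accurate forest has slope about $1/\varepsilon$ across the boundary at the finest scale. We pass this slope to coarser scales, one halving at a time. Errors arise only where an edge of a leaf crosses the boundary. A concave truncation limits the influence of points where $f$ is wrong.

**Step 1: random slopes.** Let $z$ be an oblique point and write $v=(x_3,\dots,x_q)$. Permute and reflect the coordinates and apply the implicit function theorem. Near $z$ we may then assume
$$G=\{x_2>\varphi(x_1,v)\},\qquad D^{-1}\le-\frac{\partial\varphi}{\partial x_1}\le D,\qquad \frac{\partial\varphi}{\partial x_3}\ge D^{-1}$$
for some $D\ge1$. Fix $\rho\le1$ so small that all points below lie in this neighborhood. Put $h_k=\rho2^{-k}$ for $0\le k\le J$, where $J$ is chosen in Step 4.

Draw the following independently and uniformly: $S$ from $[z_1-\rho,z_1]$, $v$ from the cube of side $\rho$ centered at $(z_3,\dots,z_q)$, and $t$ from $(0,h_J/(2D))$. Let $I_0=[S,S+\rho]$, and let $I_{k+1}$ be a half of $I_k$ chosen by an independent fair coin. For an interval $I=[a,b]$ define
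$$y(I)=\varphi\Big(\frac{a+b}2,v\Big)+t,\qquad Z(I)=\frac{f(b,y(I),v)-f(a,y(I),v)}{b-a}.$$

For $I=I_k$ we have $y(I)-\varphi(b,v)>0$ and $y(I)-\varphi(a,v)\le t-h_k/(2D)<0$. The right endpoint therefore lies in $G$ and the left endpoint does not. Given the coins, each endpoint is the image of $(S,v,t)$ under a volume-preserving map, so it has density at most $C/h_J$.

The set $\{e_f\ge\min(\Psi(-1),1-\Psi(1))\}$ has volume at most $C\varepsilon$. Outside it, $f>1$ on $G$ and $f<-1$ off $G$. Hence
$$P\big(Z(I_k)<2/h_k\big)\le\delta:=C_1\varepsilon/h_J,\qquad 0\le k\le J.\tag{4}$$

**Step 2: comparing two scales.** For a half $I'=[a',b']$ of $I_k$, let
$$\Delta(I')=\big[f(b',y(I_k),v)-f(a',y(I_k),v)\big]-\big[f(b',y(I'),v)-f(a',y(I'),v)\big].$$
If $I',I''$ are the two halves, then
$$Z(I_k)=\frac{Z(I')+Z(I'')}2+\frac{\Delta(I')+\Delta(I'')}{h_k}.\tag{5}$$

A leaf $\Omega=\prod_j\Omega_j$ contributes to $\Delta(I')$ its step height multiplied by
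$$\big[\mathbb 1_{\Omega_1}(b')-\mathbb 1_{\Omega_1}(a')\big]\big[\mathbb 1_{\Omega_2}(y(I_k))-\mathbb 1_{\Omega_2}(y(I'))\big]\mathbb 1_{\Omega_3\times\dots\times\Omega_q}(v)\in\{0,\pm1\}.$$
Take $I'=I_{k+1}$. The first bracket vanishes unless $I_{k+1}$ contains an endpoint of $\Omega_1$. This event depends only on $S$ and the coins, and has probability at most $Ch_k$.

The second bracket vanishes unless $y(I_k)$ is within $Dh_k$ of an endpoint of $\Omega_2$. Condition on everything except $x_3$. Since $\partial\varphi/\partial x_3\ge D^{-1}$, this event has conditional probability at most $Ch_k$. This is where the third nonzero coordinate of the normal is used.

Each leaf thus contributes with probability at most $Ch_k^2$. At most $4T$ leaves contribute at once, since $\Delta$ involves four points. By the Cauchy–Schwarz inequality, $E\Delta(I_{k+1})^2\le CTh_k^2\|\beta\|_2^2$. Consequently
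$$E\,\frac{|\Delta(I')|+|\Delta(I'')|}{h_k}\le C\sqrt T\,\|\beta\|_2.\tag{6}$$

**Step 3: truncation.** Let $\chi(w)=\min\{1,\max\{0,h_Jw/2\}\}$ and $\mu_k=E\chi(Z(I_k))$. The function $\chi$ takes values in $[0,1]$, is $(h_J/2)$-Lipschitz, and is concave on $[0,\infty)$. By (4), both $Z(I')$ and $Z(I'')$ are nonnegative except with probability $2\delta$. Combining (5), concavity and (6) gives
$$\mu_k\ge\mu_{k+1}-2\delta-Ch_J\sqrt T\,\|\beta\|_2.$$
At the finest scale, (4) gives $\mu_J\ge1-\delta$. At the coarsest, $\mu_0\le h_J\|f\|_\infty/\rho\le Ch_J\sqrt T\|\beta\|_2$. Summing over $k$,
$$1\le(2J+1)\delta+C(J+1)h_J\sqrt T\,\|\beta\|_2.\tag{7}$$

**Step 4: choice of scale.** Choose $J$ with $K\varepsilon\log(1/\varepsilon)\le h_J<2K\varepsilon\log(1/\varepsilon)$. For a large constant $K$ and small $\varepsilon$, we have $J\le\log_2(1/\varepsilon)$ and $(2J+1)\delta\le1/2$. Then (7) gives the bound on $\|\beta\|_2$.

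By (4), $Z(I_J)\ne0$ with probability at least $1/2$. On that event $I_J$ contains an endpoint of the first side of some leaf. Therefore $1/2\le CL(f)h_J$, which is the bound on $L(f)$. ∎

### B.2 Proof of Theorem 4.3

Put $W=n^{\vartheta/(1+\vartheta)}$. In each case we construct a forest satisfying Lemma A.1, which gives the upper bound $W/n$.

**Case (a).** Let $\tau=\lfloor T^{1/q}\rfloor$. Choose an integer $N$ with $2^{N/\theta}\asymp n^{1/(1+\vartheta)}$, and set $M=2^{N/\theta}/N^q$. Apply Lemma A.2 on each cube of the subdivision, after rescaling, and define
$$f^*=M\sum_{|l|\le N}u_l .$$
There are $O(r^{q-1})$ indices with $|l|=r$, so $|f^*-Mu|\le C$ almost everywhere. Fubini's theorem gives $P(|u(X)|\le t)\le Ct$. By (1),
$$nE\ell^*(X)\le Cn\,E\frac1{1+M|u(X)|}\le\frac{Cn\log M}{M}\preceq W.$$

It remains to distribute the terms among the trees. Let $b=\lfloor N/\tau\rfloor+1$, and group the indices $l$ by $k=(\lfloor l_i/b\rfloor)_{i\le q}\in\{0,\dots,\tau-1\}^q$. There are at most $\tau^q\le T$ groups, and a nonempty group has $b|k|\le N$.

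One tree represents group $k$. It first isolates the cubes of the subdivision and then cuts each into the grid of level $(bk_i+b-1)_{i\le q}$. Its depth is $O(\log n)$ and it has at most $C2^{b|k|+qN/\tau}$ leaves. Summing a geometric series bounds its step heights by $C2^{(N-b|k|)/\theta}$. Since $\gamma\le\theta$,
$$L(f^*)+\|\beta^*\|_\gamma^\gamma\le CT\,2^{N(1+q/\tau)}\preceq W.$$

**Case (b).** Repeat the construction with $\theta=\gamma$ and $\tau=\lfloor T/q\rfloor$, expanding each $u_j$ in its own variable. Group the terms by the pair $(j,k)$, where $k=\lfloor l_j/b\rfloor$. There are at most $q\tau\le T$ groups. Each has at most $2^{bk+N/\tau}$ leaves and step heights bounded by $C2^{(N-bk)/\gamma}$. The total is at most $CT2^{N(1+1/\tau)}\preceq W$, and the bound on $E\ell^*$ is unchanged.

**Case (c).** Choose $2^N\asymp n^{1/q}$. Using one tree, recursively divide every dyadic cube whose closure meets $\partial G$ into $2^q$ children, stopping at side $2^{-N}$. There are at most $C2^{l(q-1)}$ leaves of side $2^{-l}$. Give such a leaf height zero if its closure meets $\partial G$. Otherwise give it height $2^{N-l}$ if it lies in $G$, and $-2^{N-l}$ if not. Since $\gamma\le2\le q-1$,
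$$L(f^*)+\|\beta^*\|_\gamma^\gamma\le C\sum_{l\le N}2^{l(q-1)}4^{N-l}\preceq W.$$
By (1), also $nE\ell^*\le Cn\sum_{l\le N}2^{-l}2^{l-N}\preceq W$.

**Lower bound.** Work on the posterior event of Lemma A.1. If $\gamma=1$, then $L(f)\preceq W$. If $\gamma>1$, then $\|\beta\|_2\le\|\beta\|_\gamma\preceq W^{1/\gamma}$. Since $T\preceq1$, Theorem 4.2 rules out $R(f)\le W^{-1/\gamma}\log^{-\kappa}n$ for large $\kappa$ in either case. ∎

**Arbitrary labels in a layer.** In cases (a) and (b), $f^*$ is bounded by a constant on the layer $|u|\le n^{-1/(1+\vartheta)}$. With probability tending to one this layer holds $O(W)$ observations. Changing their labels costs a factor at most $e^{O(W)}$ in the lower bound for the marginal likelihood and in the upper bound $e^{-nR_n}$. The likelihood remains at most one. The proof of Lemma A.1 therefore goes through, as claimed in Section 5.

### B.3 Proof of Theorem 4.1

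If $T\ge(\log n)^q$, then $\vartheta=\theta+O(1/\log n)$ in Theorem 4.3(a). Replacing $\vartheta$ by $\theta$ changes both bounds by constant factors. This proves part 1, and also part 2, where $\theta=\gamma$.

For part 3 we give the standard argument. Let $d=q-1$ and $m=\lceil n^{1/(s+d)}\rceil$, and let $\psi\ge0$ be a nonzero smooth function supported in $(0,1)^d$. For independent fair bits $\omega_k$, $k\in\{0,\dots,m-1\}^d$, put
$$G_\omega=\Big\{x_q>\tfrac12+c_2m^{-s}\sum_k\omega_k\psi(mx_{-q}-k)\Big\}.$$
For small $c_2$ these sets lie in $\mathcal G_s$. The bits control disjoint regions, each of probability between $cm^{-s-d}$ and $1/(2n)$. The number of observations in their union is binomial with mean at most $m^d/2$. With probability tending to one, at least $m^d/4$ regions are therefore empty.

Given the data and a posterior draw $f$, the bits of the empty regions remain independent and fair. On each region, the losses under the two values of its bit add up to the probability of the region. Hence $R(f)\ge cm^{-s}$ with probability tending to one on average over $\omega$, and so along some deterministic sequence $\omega_n$. ∎

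### B.4 Proofs of Theorems 4.4 and 4.5

For Theorem 4.4, put $W=n^{k/(1+k)}$. If $k=q-1$, use the forest of case (c). Otherwise the prior is heavy-tailed and $k=\lceil q/T\rceil$. Take a power of two $M\asymp n^{1/(1+k)}$ and set $f^*=\sum_j(\lfloor Mx_j\rfloor-M/2)$. Assigning at most $k$ coordinates to each tree uses at most $TM^k\preceq W$ leaves, with step heights $O(M)$. By (1), $nE\ell^*\preceq n/M\preceq W$.

In both cases Lemma A.1 gives $R(f)\preceq W/n$ and $L(f)\preceq W$. By Lemma A.3(1), the rate is at least $W^{-1/k}=n^{-1/(1+k)}$.

For Theorem 4.5, the set $G_\wedge$ is box-counting. Case (c) gives the upper bound, together with $L(f)\preceq n^{1-1/q}$. By Lemma A.3(3), the rate is at least $n^{-1/(c_0q)}$. ∎

### B.5 Proof of Proposition 5.1

The true function $f_0$ equals $\Psi^{-1}(1-\alpha)$ on $H$ and $\Psi^{-1}(\alpha)$ off $H$. Let $W=n^{1-1/q}$. Take the tree of case (c), with height zero on the leaves whose closures meet $\partial H$ and height $f_0$ on the others.

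The bound (2) holds for this forest. On the event in (2), the log likelihood ratio against $f_0$ is at least $-C(1+n_\partial)$, where $n_\partial$ counts the observations in boundary leaves. Since $En_\partial\le CW$, the integrated likelihood ratio is at least $e^{-A}$ with probability tending to one, for some $A$ with $W+T\le A\preceq W$.

The prior does not depend on the labels. Given the covariates, the likelihood ratio integrated over $\{L(f)>CA\}$ therefore has expectation equal to the prior mass of that set. By (3), this is at most $e^{-3A}$ for large $C$. Markov's inequality shows that the posterior concentrates on $L(f)\preceq W$.

Let $b_1$ be the jump of $f_0$. Because $\Psi$ is strictly increasing, the pointwise Hellinger distance is bounded below on $\{|f-f_0|\ge2^{-q}b_1\}$. Lemma A.3(2) now shows that the rate is at least $W^{-1/(q-1)}=n^{-1/q}$. ∎
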